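\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{The iteration cost of each precision\\ in split-preconditioned FGMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split-preconditioned FGMRES can use separate precisions for the coefficient
matrix, the left preconditioner, the right preconditioner, and the remaining
work. We ask what each of them costs in iterations. For normwise backward stable
solves, a well-conditioned Arnoldi basis, and sufficiently small application
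errors, we bound the least-squares residual after $k$ steps by an explicit
product of $k$ factors. When the factorization error is also small, errors
allowed by the model attain this bound up to an absolute constant per step, for
any prescribed singular values of the preconditioners. The two sides obey
different laws. Errors on the left are multiplied by the geometric mean of the
$k$ largest singular values of the inverse preconditioner, and errors on the
right by their quadratic mean. We also study an exact factorization applied with
Gaussian errors, from a random starting vector. If the stable rank of the inverse
right preconditioner grows faster than $\log n$, there is a sharp error level
above which the iteration count is proportional to the dimension $n$. We give an
example above this level in which the same errors on the left cost only
$O(\log^2 n)$ iterations.
\end{abstract}

\section{Introduction}
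Let $A\in\mathbb{R}^{n\times n}$ be nonsingular, and suppose that
\begin{equation}\label{eq:system}
Ax=b
\end{equation}
is solved by flexible GMRES (FGMRES) \cite{Saad} with a nonsingular
preconditioner $P=M_LM_R$. The iteration then works with the matrix
\[
\Ahat=M_L^{-1}AM_R^{-1}.
\]
Algorithm~\ref{alg} outlines the variant of Carson and Dau\v{z}ickait\.{e}
\cite{CD}, which uses four unit roundoffs $u_A$, $u_L$, $u_R$, and $u$.

Rounding error analyses of mixed precision GMRES, such as \cite{AD,BLMV,CD},
determine the accuracy that is eventually reached. In particular, \cite{CD} shows
that $u_L$ limits the backward error, whereas $u_R$ enters only through a side
condition. This suggests applying the right preconditioner in low precision. Its
authors point out, however, that their guidance ignores the number of iterations.
They also observe, without explanation, that left-, right-, and
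split-preconditioning need nearly the same number of iterations until the
preconditioner is applied in very low precision. We therefore ask: \emph{what
does each precision cost in iterations, and does the cost depend on the side on
which the error is made?}

Existing convergence theory does not settle this. Moret \cite{Moret} bounded the
residuals of exact GMRES by products of singular values. Fixed perturbations of
the matrix are studied in \cite{Blechta,SEM}, and superlinear convergence of
inexact methods is described through invariant subspaces in \cite{SS}. For the
conjugate gradient method, variable preconditioning can reduce convergence to
that of steepest descent \cite{KL}. The closest results for FGMRES are the recent
linear convergence bounds of G\"uttel and Nyman \cite{GN1,GN2}, which assume a
uniform bound on the residuals of the inner solves. The choice of side has been
examined in exact arithmetic by Spillane, Matalon, and Szyld \cite{SMS}.

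Rounding errors have more structure than a uniform residual bound records,
because the residual of a backward stable solve is proportional to the norm of
its solution. Using this structure, we determine the worst-case convergence of
Algorithm~\ref{alg} in the normwise error model when the errors are small, with
all four precisions and the factorization error acting together. The answer is
sharp up to a constant per step, and asymptotically exact for a single source of
error. We then show that the difference between the two sides persists under
random errors.

Section~\ref{sec:analysis} states the results and their consequences for the
choice of precisions. Section~\ref{sec:LU} specializes them to LU factors, and
Section~\ref{sec:end} concludes. The proofs are in the appendices.

\begin{algorithm}
\caption{Four-precision split-preconditioned FGMRES \cite{CD} for
\eqref{eq:system}, with $x_0=0$}\label{alg}
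\begin{algorithmic}
\State $\beta=\|M_L^{-1}b\|$; \ $v_1=M_L^{-1}b/\beta$
\For{$k=1,2,\dots$}
\State solve $M_Rz_k=v_k$ \Comment{$u_R$}
\State $s=Az_k$ \Comment{$u_A$}
\State solve $M_Lw_k=s$ \Comment{$u_L$}
\State orthonormalize $w_k$ against $v_1,\dots,v_k$, giving $v_{k+1}$ and
column $k$ of $H_k$ \Comment{$u$}
\State $y_k=\arg\min_y\|\beta e_1-H_ky\|$ \Comment{$u$}
\State \textbf{if} $\|\beta e_1-H_ky_k\|\le\tau\beta$ \textbf{then return}
$x_k=[z_1,\dots,z_k]y_k$ \Comment{$u$}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis of FGMRES in four precisions}\label{sec:analysis}
Throughout, $\|\cdot\|$ is the 2-norm, $\sigma_j(\cdot)$ is the $j$th largest
singular value, and $\kappa(\cdot)$ is the 2-norm condition number. The vectors
$v_j,z_j,w_j$ and the $(k+1)\times k$ Hessenberg matrix $H_k=(h_{i,j})$ are the
computed ones, $V_k=[v_1,\dots,v_k]$, and $1\le k<n$. We study the quantity that
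governs the stopping test,
\[
\alpha_k=\min_y\|e_1-H_ky\|.
\]
For its relation to the true residual we refer to \cite{CD}. Our error model is
\begin{equation}\label{eq:model}
\begin{aligned}
A&=M_LM_R+E, &\quad \|E\|&\le\eps_F,\\
M_Rz_j&=v_j+f_j^R, & \|f_j^R\|&\le\eps_R\|z_j\|,\\
M_Lw_j&=Az_j+f_j^A+f_j^L, & \|f_j^A\|&\le\eps_A\|z_j\|,\quad
\|f_j^L\|\le\eps_L\|w_j\|,\\
w_j+f_j^W&=\textstyle\sum_{i\le j+1}h_{i,j}v_i, & \|f_j^W\|&\le\eps_W\|w_j\|.
\end{aligned}
\end{equation}
Here
\begin{itemize}
\item $\eps_F$ measures the quality of the preconditioner;
\item $\eps_R$ and $\eps_L$ are the backward errors of the two solves, typically
of order $u_R\|M_R\|$ and $u_L\|M_L\|$;
\item $\eps_A$, of order $u_A\|A\|$, accounts for products with $A$;
\item $\eps_W$, of order $u$, accounts for the orthogonalization.
\end{itemize}
We call the last four the application errors. No higher order terms are dropped
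below. Put
\[
\ell_j=\sigma_j(M_L^{-1}),\qquad r_j=\sigma_j(M_R^{-1}),\qquad
q_k=\Big(\frac{r_1^2+\dots+r_k^2}{k}\Big)^{1/2}.
\]
For a given $k$, for $j\le k$, and for $\omega>0$, define
\begin{equation}\label{eq:theta}
\theta_j(\omega)=\max\big\{\eps_F\ell_jr_j,\ \ \eps_A\ell_jq_k,\ \
\eps_L\ell_j\omega,\ \ \eps_Rq_k,\ \ \eps_W\omega\big\},
\qquad \theta_j=\theta_j(1).
\end{equation}
Let $p\le5$ be the number of nonzero parameters among
$\eps_F,\eps_A,\eps_L,\eps_R,\eps_W$.

The upper bound is obtained in three stages, which are carried out in
Appendix~\ref{app:upper}:
\begin{enumerate}
\item bounding $\alpha_k$ by a ratio of two volumes;
\item bounding the computed vectors and the denominator;
\item expanding the numerator over the sources of error.
\end{enumerate}

\begin{theorem}\label{th:upper}
Suppose that \eqref{eq:model} holds for $j\le k$ and that $V_{k+1}$ has full
column rank. Let $\kappa_V=\kappa(V_{k+1})$ and $\omega=\|\Ahat\|$. If
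\begin{equation}\label{eq:rho}
\rho:=\sqrt{k}\,\Big(\eps_Rq_k+\|\Ahat^{-1}\|\big(\eps_A\ell_1q_k
+\eps_L\ell_1\omega+\eps_W\omega\big)\Big)<\frac1{1+\kappa_V},
\end{equation}
then
\begin{equation}\label{eq:upper}
\alpha_k\le\Big(\frac{p\,\kappa_V^2}{1-(1+\kappa_V)\rho}\Big)^{k}\,
\prod_{j=1}^k\sigma_j(\Ahat^{-1})\,\theta_j(\omega).
\end{equation}
\end{theorem}

Condition \eqref{eq:rho} does not require $\eps_F$ to be small. The proof also
allows $\eps_Fr_j$ in \eqref{eq:theta} to be replaced by
$\sigma_j(EM_R^{-1})$, which helps when $P$ is not close to $A$ in norm. The next
result, proved in Appendix~\ref{app:lower}, shows that all five terms of
\eqref{eq:theta} have the correct form, even when they act together.

\begin{theorem}\label{th:lower}
Prescribe positive nonincreasing sequences $\ell_1,\dots,\ell_n$ and
$r_1,\dots,r_n$, an index $k<n$, and error parameters with $0<\theta_1<1$. Then
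there are $M_L$ and $M_R$ whose inverses have these singular values, a
nonsingular $A$, a vector $b$, and errors satisfying \eqref{eq:model}, such that
$V_{k+1}$ is orthonormal and
\begin{equation}\label{eq:lower}
\alpha_k\ge 2^{-k/2}(1+\theta_1)^{-2k}\prod_{j=1}^k\theta_j .
\end{equation}
If $p=1$, the factor $2^{-k/2}$ can be omitted.
\end{theorem}

\begin{corollary}\label{cor}
Consider the runs that satisfy \eqref{eq:model} with $V_{k+1}$ orthonormal.
\begin{enumerate}
\item[(a)] If $0<\sqrt k\,\theta_1\le1/20$, then
\[
0.6^k\prod_{j=1}^k\theta_j\le\sup\alpha_k\le10^k\prod_{j=1}^k\theta_j,
\]
where the supremum is over all problems and errors with the given $\ell_j$,
$r_j$, and error parameters.
\item[(b)] Fix any nonsingular $M_L$ and $M_R$, let $A=M_LM_R$, and take the
supremum over $b$ and the errors. If only the left solves, respectively only the
right solves, are inexact, then
\[
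\lim_{\eps_L\to0}\frac{\sup\alpha_k^{1/k}}{\eps_L}=(\ell_1\cdots\ell_k)^{1/k},
\qquad
\lim_{\eps_R\to0}\frac{\sup\alpha_k^{1/k}}{\eps_R}
=\Big(\frac{r_1^2+\dots+r_k^2}{k}\Big)^{1/2}.
\]
\end{enumerate}
\end{corollary}

The two means in (b) arise as follows. An error in a left solve is amplified by
$M_L^{-1}$, so it is large only in the dominant singular directions. Once such a
direction belongs to the Arnoldi basis, orthogonalization removes it from all
later errors. An error in a right solve has size $\eps_R\|z_j\|$ and may point in
any direction. A single large singular value of $M_R^{-1}$ can then inflate the
error in every iteration.

\subsection{Comparison with existing bounds}
Without application errors and with an orthonormal basis, \eqref{eq:upper} is a
form of Moret's bound
$\alpha_k\le\prod_{j\le k}\sigma_j(\Ahat^{-1})\sigma_j(\Ahat-I)$ \cite{Moret},
and the use of determinants in our first stage follows that work. An inexact run
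can be regarded as an exact run for a perturbed matrix \cite{SS}. Using only the
norm of that perturbation in Moret's bound adds a term of order
$\sqrt k(\eps_L\ell_1+\eps_Rq_k)$ to every factor, and the difference between the
two sides is lost.

For $M_L=I$, G\"uttel and Nyman \cite{GN1} assume $\|v_j-Az_j\|\le\mu\le1/2$ and
prove a bound whose rate increases from $\mu$ to $\sin(\frac12\arcsin2\mu)$. It
is sharp under that hypothesis. For backward stable solves with $P=A$, one must
take $\mu\approx\eps_Rr_1$. Corollary~\ref{cor}(b) shows that, for small
$\eps_R$, the true worst case is smaller by the factor $(r_1/q_k)^k$, which can
approach $k^{k/2}$. If the factorization error dominates, the corresponding
factor is $\prod_{j\le k}r_1/r_j$, which is unbounded. Their bound for a
reference preconditioner \cite{GN2} is also linear, and it requires the field of
values of $AM_R^{-1}$ to exclude the origin. Theorem~\ref{th:upper} needs no such
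hypothesis and also covers $u_L$, $u_A$, and $u$. On the other hand, the bounds
in \cite{GN1,GN2} involve neither the constant in \eqref{eq:upper} nor the factor
$\sqrt k$ in \eqref{eq:rho}, and they can be better when the singular values do
not decay.

\subsection{Choosing the precisions}
Suppose that $\|\Ahat\|\approx1$ and that about $k$ iterations are expected. The
application errors leave all of $\theta_1,\dots,\theta_k$ at the values
$\eps_F\ell_jr_j$ set by the preconditioner precisely when the following
conditions hold.
\begin{itemize}
\item $u_L$. We need $\eps_L\le\eps_Fr_k$. This does not involve the singular
values of $M_L$.
\item $u_A$ and $u$. We need $\eps_A\le\eps_Fr_k/q_k$ and
$\eps_W\le\eps_F\ell_kr_k$.
\item $u_R$. We need $\eps_R\le\eps_F\ell_kr_k/q_k$. For $M_L=I$, the
preconditioner should thus be applied with about $\log_2(q_k/r_k)$ more bits than
were used to compute it.
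\end{itemize}
The accuracy requirements in \cite{CD} already restrict $u_L$, $u_A$, and $u$, so
the main addition is the condition on $u_R$. Since $q_k\ge r_1/\sqrt k$, no decay
of the singular values can bring $\theta_j$ below $\eps_R\|M_R^{-1}\|/\sqrt k$.

\subsection{Random errors}
We now replace worst-case errors by random ones, which also lets us go beyond
\eqref{eq:rho}. Let $g_1,g_2,\dots$ be independent $N(0,I/n)$ vectors,
independent of $v_1$, so that $\|g_j\|\approx1$. One of the two solves is given
an isotropic residual proportional to the norm of its exact solution, and all
other operations are exact. This is a Gaussian version of the perturbed inverse
$M^{-1}+M^{-1}\Delta_jM^{-1}$ used for triangular solves in
\cite[Section~3]{CD}. It is a model, and we do not derive it from floating point
arithmetic. Let $k_\tau$ be the first $k<n$ with $\alpha_k\le\tau$, or $n$ if
there is none. The following two theorems are proved in
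Appendix~\ref{app:random}.

\begin{theorem}\label{th:right}
Let the only application errors be $f_j^R=\eta_jg_j$, where
$\eta_j=\eps_R\|M_R^{-1}v_j\|$ and $\eps_R>0$. Put $\phi=\eps_Rq_n$ and
$\nu=\|M_R^{-1}\|_F^2/\|M_R^{-1}\|^2$. In \textup{(a)} and \textup{(b)}, assume
that $A=M_LM_R$ and that $v_1$ is uniformly distributed on the unit sphere.
\begin{enumerate}
\item[(a)] For every $M_R$ and $1\le k\le n/2-2$,
\[
\Ex\log\alpha_k\ge k\log\big(\min\{1,\phi\}/5\big).
\]
\item[(b)] Let $n\to\infty$ with $\phi$ fixed, $\nu/\log n\to\infty$, $\tau\to0$,
and $\log(1/\tau)=o(n)$. Then, uniformly in $1\le k\le\min\{k_\tau,n-1\}$,
\begin{equation}\label{eq:law}
\Big(\frac{\alpha_k}{\alpha_{k-1}}\Big)^2
=\phi^2\Big(1-\frac kn-\alpha_k^2\Big)+o(1),
\end{equation}
where $\alpha_0=1$ and $o(1)$ is meant in probability. Consequently,
\[
k_\tau=(1+o(1))\frac{\log\tau}{\log\phi}\quad\text{if }\phi<1,\qquad
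k_\tau=\big(1-\phi^{-2}+o(1)\big)\,n\quad\text{if }\phi>1 .
\]
\item[(c)] For every nonsingular $A$, every $v_1$, and any $k<n$ and $t>0$, with
probability at least $1-2e^{-nt^2/2}$,
\[
\alpha_k\ge\frac1{2\kappa(\Ahat)}
\Big(1-\frac1n-\sqrt{\frac kn}-t-\frac1{\min_{j\le k}\eta_j}\Big).
\]
\end{enumerate}
\end{theorem}

The typical rate is thus again a quadratic mean, now taken over all $n$ singular
values. Part (c) shows that stagnation is not special to exact factorizations. It
occurs for any well-conditioned $\Ahat$ while the $\eta_j$ stay above one by a
margin. If $M_R$ is a multiple of the identity, $\phi<1$, and $k$ is fixed, then
\eqref{eq:law} reduces to the real analogue of the limit found by Chen,
Greenbaum, and Trogdon \cite{CGT} for shifted Ginibre matrices.

On the left, the largest singular values of the inverse stop mattering after a
few iterations, however large they are.

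\begin{theorem}\label{th:left}
Let $A=M_LM_R$, and let the only application errors be $f_j^L=\eps_Lg_j$, where
$\eps_L>0$. For every $v_1$, any integers $m\ge2$ and $2m+1<k<n$, and any
$0<\delta<1/2$, with probability at least $1-2\delta$,
\[
\alpha_k\le\frac{\sqrt n}{\delta^4\eps_L\ell_n}
\Big(\frac{6\,\eps_L\ell_{m+1}}{\delta}\Big)^{k-2m-1}.
\]
\end{theorem}

\subsection{Left- or right-preconditioning}
If all of $P$ is placed on one side, \eqref{eq:theta} becomes
\begin{align*}
\text{left:}\quad&\theta_j=\max\big\{\max\{\eps_F,\eps_A,\eps_L\}\,
\sigma_j(P^{-1}),\ \eps_W\big\},\\
\text{right:}\quad&\theta_j=\max\big\{\eps_F\,\sigma_j(P^{-1}),\
\max\{\eps_A,\eps_R\}\,q_k,\ \eps_W\big\}.
\end{align*}
The two expressions coincide when the application errors are small enough. They
separate once $\max\{\eps_A,\eps_R\}q_k$ exceeds the other terms at $j=k$. On the
left, an error in applying $P$ costs the same as an error of equal size in
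computing it. On the right it can cost more.

With random errors the gap can be very large. Let $A=P$ have
$m=\lceil\log^2n\rceil$ singular values equal to $\sigma$ and the rest equal to
one. Let $b$ be Gaussian, $\tau=1/n$, and $\eps=2^{-11}$, and choose $\sigma<1$
so that $\eps\|P^{-1}\|_F/\sqrt n=2$.
\begin{itemize}
\item With $M_R=P$ and $\eps_R=\eps$ we have $\nu\ge m$ and $\phi=2$.
Theorem~\ref{th:right} gives $k_\tau=(3/4+o(1))n$.
\item With $M_L=P$ and $\eps_L=\eps$, Theorem~\ref{th:left} with $\delta=0.01$
gives $k_\tau=O(\log^2n)$ with probability at least $0.98$.
\end{itemize}
The second statement concerns the stopping test only. The accuracy of the
returned solution is still limited by $u_L$ \cite{CD}.

\section{Example: LU preconditioner}\label{sec:LU}
Let $L$ and $U$ be factors of $A$ computed with unit roundoff $u_F$, and take
$M_L=L$ and $M_R=U$. Suppose that there is no overflow or underflow and that $n$
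times each unit roundoff is well below one. Standard results
\cite[Chapters 3, 8, 9, 19]{Higham} then give \eqref{eq:model} with
\begin{gather*}
\eps_F=c(n)u_F\||L||U|\|,\qquad \eps_L=c(n)u_L\|L\|,\qquad
\eps_R=c(n)u_R\|U\|,\\
\eps_A=c(n)u_A\|A\|,\qquad \eps_W=c(n)u,
\end{gather*}
where $c(n)$ is a polynomial of low degree. If both factors are placed on one
side, the backward error of that solve involves $\||L||U|\|$ instead. For
modified Gram--Schmidt, $\kappa_V\le1.3$ as long as the vectors being
orthogonalized satisfy the numerical rank condition of \cite{GL}, which is also
assumed in \cite{CD}.

The dense test matrices in \cite{CD} have $n=200$ and geometrically distributed
singular values. Taking these as the singular values of $P$ gives
$\sigma_j(P^{-1})=\kappa d^{\,j-1}$, where $\kappa=\kappa(A)$ and
$d=\kappa^{-1/(n-1)}$. The geometric and quadratic means in Corollary~\ref{cor}
are then
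\[
\mathrm{GM}_k=\kappa\,d^{(k-1)/2},\qquad
\mathrm{QM}_k=\kappa\Big(\frac{1-d^{2k}}{k(1-d^2)}\Big)^{1/2}.
\]
The first decays exponentially in $k$, and the second only like $k^{-1/2}$.
Table~\ref{tab} shows that the reported iteration counts separate where the two
means do. The comparison is qualitative, since the worst-case error parameters
for these runs violate \eqref{eq:rho}.

\begin{table}[h]
\centering
\caption{Iteration counts reported in \cite{CD} for factors computed and applied
in single precision (200 is the iteration limit). The ratio of the means is
evaluated with $k$ equal to the count for left-preconditioning.}\label{tab}
\begin{tabular}{c|c|c|c}
$\kappa(A)$ & left & right & $\mathrm{QM}_k/\mathrm{GM}_k$\\ \hline
$10^7$ & 11 & 11 & 1.1\\
$10^8$ & 21 & 27 & 1.3\\
$10^9$ & 47 & 200 & 3.7
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:end}
For small normwise errors, the product of the factors \eqref{eq:theta} describes
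the worst-case convergence of four-precision FGMRES up to a constant per step.
Together with \cite{CD}, this reveals a trade-off. Low precision on the left
limits the accuracy but retains the superlinear convergence that comes from
decaying singular values. Low precision on the right can retain the accuracy, but
it can remove most of that superlinear convergence.

Our lower bounds concern errors allowed by the stated models. We do not claim
that IEEE arithmetic attains them, and the componentwise structure of triangular
solves may make actual errors less harmful. We have proved that \eqref{eq:upper}
is sharp only when $\Ahat$ is close to the identity, and the threshold $\phi=1$
only for exact factorizations with large stable rank.

\appendix
\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
For a matrix $X$ with $m$ columns, let $\vol(X)=\det(X^TX)^{1/2}$. This is the
norm of the exterior product of the columns, so it is subadditive in each column.
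We also use the standard inequalities
\begin{equation}\label{eq:vol}
\vol([X,X'])\le\vol(X)\vol(X'),\qquad
\vol(BX)\le\sigma_1(B)\cdots\sigma_m(B)\vol(X).
\end{equation}
Let $Z,W,F^R,F^A,F^L,F^W$ have columns $z_j,w_j,f_j^R,f_j^A,f_j^L,f_j^W$ for
$j\le k$, and set
\[
Y=M_RZ=V_k+F^R,\qquad \Wt=W+F^W=V_{k+1}H_k .
\]
Multiplying all vectors by the same scalar changes neither \eqref{eq:model} nor
$H_k$. We may therefore assume that $\|V_{k+1}\|=1$ and
$\sigma_{\min}(V_{k+1})=1/\kappa_V$.

\subsection{Stage 1: A ratio of volumes}
Stage 2 shows that $H_k$ has full column rank. Since $\alpha_k$ is the distance
from $e_1$ to the range of $H_k$,
\begin{equation}\label{eq:det}
\alpha_k=\frac{|\det[e_1,H_k]|}{\vol(H_k)}
=\frac{\prod_{j\le k}|h_{j+1,j}|}{\vol(H_k)} .
\end{equation}
Let $\bar I$ consist of the first $k$ columns of $I_{k+1}$. The last $k$ rows of
$H_k-\bar I$ form an upper triangular matrix with diagonal entries $h_{j+1,j}$.
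The numerator in \eqref{eq:det} is thus at most $\vol(H_k-\bar I)$. As
$V_{k+1}(H_k-\bar I)=\Wt-V_k$, \eqref{eq:vol} gives
\begin{equation}\label{eq:ratio}
\alpha_k\le\kappa_V^k\,\frac{\vol(\Wt-V_k)}{\vol(\Wt)} .
\end{equation}

\subsection{Stage 2: The denominator}
Let $\lambda=k^{-1/2}\max\{\|Z\|_F/q_k,\ \|W\|_F/\omega\}$. From
$W=\Ahat Y+M_L^{-1}(F^A+F^L)$ we see that each of $Y$, $\Ahat^{-1}W$, and
$\Ahat^{-1}\Wt$ differs from $V_k$ in norm by at most
\[
\|F^R\|_F+\|\Ahat^{-1}\|\big(\ell_1\|F^A\|_F+\ell_1\|F^L\|_F+\|F^W\|_F\big)
\le\lambda\rho .
\]
Since $\sigma_j(Z)\le r_j\|Y\|$, we have $\|Z\|_F\le\sqrt k\,q_k\|Y\|$. Likewise
$\|W\|_F\le\sqrt k\,\omega\|\Ahat^{-1}W\|$. Hence $\lambda\le1+\lambda\rho$, and
so
\begin{equation}\label{eq:lambda}
\lambda\le\frac1{1-\rho},\qquad\|Y\|\le\frac1{1-\rho}.
\end{equation}
It follows that
$\sigma_{\min}(\Ahat^{-1}\Wt)\ge1/\kappa_V-\rho/(1-\rho)$, which is positive by
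\eqref{eq:rho}. By \eqref{eq:vol},
\begin{equation}\label{eq:den}
\vol(\Wt)\prod_{j\le k}\sigma_j(\Ahat^{-1})\ge
\Big(\frac{1-(1+\kappa_V)\rho}{\kappa_V(1-\rho)}\Big)^k .
\end{equation}

\subsection{Stage 3: The numerator}
Using $\Ahat=I+M_L^{-1}EM_R^{-1}$, write
\[
\Wt-V_k=M_L^{-1}EM_R^{-1}Y+M_L^{-1}F^A+M_L^{-1}F^L+F^R+F^W .
\]
By subadditivity, $\vol(\Wt-V_k)$ is at most the sum of the volumes of the $p^k$
matrices formed by choosing, in each column, one of the terms whose error
parameter is nonzero. Let $J_F,J_A,J_L,J_R,J_W$ be the sets of columns in which
the five terms are chosen, and let $m=|J_F|+|J_A|+|J_L|$. The $m$ columns of the
first three kinds share the factor $M_L^{-1}$. By \eqref{eq:vol}, the
corresponding volume is at most
\[
\prod_{i\le m}\ell_i\prod_{i\le|J_F|}\big(\eps_Fr_i\|Y\|\big)
\prod_{j\in J_A}\eps_A\|z_j\|\prod_{j\in J_L}\eps_L\|w_j\|
\prod_{j\in J_R}\eps_R\|z_j\|\prod_{j\in J_W}\eps_W\|w_j\| .
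\]
Put $\beta_j=(1-\rho)\|z_j\|/q_k$ and $\gamma_j=(1-\rho)\|w_j\|/\omega$. Divide
the indices $i=1,\dots,k$ into consecutive blocks of lengths
$|J_F|,|J_A|,|J_L|,|J_R|,|J_W|$, and on each block use the corresponding entry of
the maximum in \eqref{eq:theta}. With \eqref{eq:lambda}, the last display is at
most
\[
(1-\rho)^{-k}\prod_{i\le k}\theta_i(\omega)
\prod_{j\in J_A\cup J_R}\beta_j\prod_{j\in J_L\cup J_W}\gamma_j .
\]
The sum of the last two products over all choices equals $\prod_{j\le k}t_j$.
Here $t_j$ is a sum of $p$ terms, one for each source present: $1$ for $F$,
$\beta_j$ for $A$ and $R$, and $\gamma_j$ for $L$ and $W$. By \eqref{eq:lambda}
and the Cauchy--Schwarz inequality, the averages of the $\beta_j$ and of the
$\gamma_j$ are at most one. The average of the $t_j$ is thus at most $p$, and
$\prod_jt_j\le p^k$. Therefore
\[
\vol(\Wt-V_k)\le\Big(\frac p{1-\rho}\Big)^k\prod_{i\le k}\theta_i(\omega).
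\]
Substituting this and \eqref{eq:den} in \eqref{eq:ratio} proves
\eqref{eq:upper}. \qed

\section{Proofs of Theorem~\ref{th:lower} and
Corollary~\ref{cor}}\label{app:lower}

\subsection{The matrices}
The equality $\theta_j=\eps_F\ell_jr_j$ holds exactly when
\[
\eps_Fr_j\ge\max\{\eps_Aq_k,\eps_L\}\quad\text{and}\quad
\eps_F\ell_jr_j\ge\max\{\eps_Rq_k,\eps_W\}.
\]
Both left-hand sides are nonincreasing in $j$. The equality therefore holds
precisely for $j=1,\dots,m$, for some $0\le m\le k$.

Let $D=\diag(r_1,\dots,r_k)$. By the Schur--Horn theorem there is an orthogonal
matrix $O$ such that every column of $DO$ has norm $q_k$. By the Cauchy--Binet
formula, the squares of the $m\times m$ minors in the first $m$ rows of $O$ sum
to one. After permuting the columns, we may assume that the leading such minor
has modulus at least $\binom km^{-1/2}$. Let $T$ be the triangular factor, with
positive diagonal, in the QR factorization of $DO$. It has singular values
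$r_1,\dots,r_k$ and column norms $q_k$. Its first $m$ columns have the same
volume as those of $DO$, so
\begin{equation}\label{eq:T}
T_{11}\cdots T_{mm}\ge\binom km^{-1/2}r_1\cdots r_m .
\end{equation}
Define
\begin{gather*}
M_R^{-1}=\diag(T,r_{k+1},\dots,r_n),\qquad
M_L^{-1}=\diag(\ell_n,\ell_1,\dots,\ell_{n-1}),\\
E=\eps_F\sum_{i\le m}e_{i+1}e_i^T,\qquad A=M_LM_R+E,\qquad b=M_Le_1 .
\end{gather*}
Then $M_L^{-1}e_{j+1}=\ell_je_{j+1}$. The matrix $K=\Ahat-I$ is upper Hessenberg,
its range lies in $\spn(e_2,\dots,e_{m+1})$, and $\|K\|\le\theta_1<1$. In
particular, $A$ is nonsingular.

\subsection{The errors}
We choose the errors so that $\widetilde w_j=w_j+f_j^W$ lies in
$\spn(e_1,\dots,e_{j+1})$ and has a nonzero last coordinate. By induction,
$v_j=\pm e_j$ for all $j\le k+1$.

For $j\le m$ we make no application error. Then $h_{j+1,j}=\eps_F\ell_jT_{jj}$
and $\|\widetilde w_j\|\le1+\theta_1$.

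For $j>m$, both $\Ahat v_j$ and the range of $K$ lie in $\spn(e_1,\dots,e_j)$. We
make a single error, according to a term that attains the maximum in
\eqref{eq:theta}.
\begin{itemize}
\item If $\theta_j=\eps_Rq_k$, take $f_j^R=\pm\theta_je_{j+1}$. One of the two
signs gives $\|z_j\|\ge\|M_R^{-1}v_j\|=q_k$, and with that sign the error is
admissible. Then $h_{j+1,j}=\theta_j$ and
$\|\widetilde w_j\|\le(1+\theta_1)^2$.
\item If $\theta_j=\eps_A\ell_jq_k$, take $f_j^A=\eps_Aq_ke_{j+1}$. This is
admissible because $\|z_j\|=q_k$. Then $h_{j+1,j}=\theta_j$ and
$\|\widetilde w_j\|\le1+2\theta_1$.
\item If $\theta_j=\eps_L\ell_j$, take $f_j^L=\eps_L\|\Ahat v_j\|e_{j+1}$. If
$\theta_j=\eps_W$, take $f_j^W=\eps_W\|\Ahat v_j\|e_{j+1}$. In both cases
$\|w_j\|\ge\|\Ahat v_j\|$, so the error is admissible, and
$h_{j+1,j}/\|\widetilde w_j\|=\theta_j(1+\theta_j^2)^{-1/2}$.
\end{itemize}
By \eqref{eq:det} and \eqref{eq:vol},
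$\alpha_k\ge\prod_{j\le k}h_{j+1,j}/\|\widetilde w_j\|$. Together with
\eqref{eq:T}, this gives
\[
\alpha_k\ge\binom km^{-1/2}(1+\theta_1)^{-2k}\prod_{j\le k}\theta_j .
\]
Finally, $\binom km\le2^k$, and $m\in\{0,k\}$ if $p=1$. This proves
Theorem~\ref{th:lower}. \qed

\subsection{The corollary}
In (a) we have $\|\Ahat-I\|\le\theta_1\le1/20$. Hence $\omega\le1.05$,
$\|\Ahat^{-1}\|\le1/0.95$, $\theta_j(\omega)\le1.05\,\theta_j$, and
$\rho\le(1+3.1/0.95)/20<0.214$. The factor multiplying each $\theta_j$ in
\eqref{eq:upper} is thus at most $5\cdot1.05/(0.95\cdot0.572)<10$. In
\eqref{eq:lower} it is at least $2^{-1/2}/1.05^2>0.6$.

In (b) we have $\Ahat=I$, $p=1$, and $\rho\to0$, so Theorem~\ref{th:upper} gives
the upper bounds. For the lower bounds it suffices to arrange that
$w_j=v_j+\theta_jv_{j+1}$, since then
$\alpha_k\ge\prod_j\theta_j(1+\theta_j^2)^{-1/2}$.

On the left, let $v_2,\dots,v_{k+1}$ be the $k$ leading left singular vectors of
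$M_L^{-1}$, let $v_1$ be a unit vector orthogonal to them, and let $f_j^L$ be
$\eps_L$ times the $j$th right singular vector. On the right, use the
Schur--Horn theorem to choose orthonormal $v_1,\dots,v_k$ with
$\|M_R^{-1}v_j\|=q_k$, and let $v_{k+1}$ be a unit vector orthogonal to them.
Take $f_j^R=\eps_Rq_kv_{j+1}$, choosing the signs of $v_2,\dots,v_{k+1}$ in turn
so that $\|z_j\|\ge q_k$. In both cases $b=M_Lv_1$. \qed

\section{Proofs of Theorems~\ref{th:right} and \ref{th:left}}\label{app:random}

\subsection{One step of the iteration}
When $A=M_LM_R$ we have $w_j=v_j+f_j$, where $f_j=\eta_jg_j$ for errors on the
right and $f_j=\eps_LM_L^{-1}g_j$ for errors on the left. Thus
$v_1,\dots,v_{j+1}$ is the Gram--Schmidt orthonormalization of
$v_1,f_1,\dots,f_j$, and almost surely $h_j:=h_{j+1,j}>0$ for $j<n$. Let
$\mathcal F_j$ be generated by $v_1,g_1,\dots,g_j$.

We use the usual Givens recurrence in geometric form. Let $d_j$ be a unit vector
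in $\spn(v_1,\dots,v_{j+1})$ orthogonal to $w_1,\dots,w_j$, with sign chosen so
that $c_j:=d_j^Tv_{j+1}\ge0$. Then $d_0=v_1$, $c_0=1$, and
$\alpha_j=|d_j^Tv_1|$. With $a_j=d_{j-1}^Tw_j=c_{j-1}+d_{j-1}^Tf_j$, the vector
$h_jd_{j-1}-a_jv_{j+1}$ is orthogonal to $w_1,\dots,w_j$. Hence
\begin{equation}\label{eq:givens}
d_j=\pm\frac{h_jd_{j-1}-a_jv_{j+1}}{(a_j^2+h_j^2)^{1/2}},\qquad
s_j:=\frac{\alpha_j}{\alpha_{j-1}}=\frac{h_j}{(a_j^2+h_j^2)^{1/2}},\qquad
c_j^2=1-s_j^2 .
\end{equation}

\subsection{Right preconditioner}
Put $\xi_j=d_{j-1}^Tg_j$ and $\chi_j=v_{j+1}^Tg_j$. Given $\mathcal F_{j-1}$,
these are independent, $\xi_j$ is $N(0,1/n)$, and $n\chi_j^2$ is chi-squared with
$n-j$ degrees of freedom. By \eqref{eq:givens},
\begin{equation}\label{eq:cs}
c_j^2\chi_j^2=s_j^2\,(c_{j-1}/\eta_j+\xi_j)^2 .
\end{equation}
Each $v_j$ is uniformly distributed on the sphere, because it is obtained by
orthonormalizing $v_1,g_1,\dots,g_{j-1}$. If $x$ denotes its coordinate vector in
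the right singular basis of $M_R^{-1}$, then
\begin{equation}\label{eq:eta}
\eta_j^2=\phi^2\sum_i\pi_i\,nx_i^2,\qquad
\pi_i=\frac{r_i^2}{\|M_R^{-1}\|_F^2}\le\frac1\nu,\qquad\sum_i\pi_i=1 .
\end{equation}

\subsubsection*{Part (a)}
Here $n\ge6$ and $\Ex\chi_j^{-2}=n/(n-j-2)\le2$. By \eqref{eq:cs},
\[
\Ex[s_j^{-2}\mid\mathcal F_{j-1}]\le1+2(\eta_j^{-2}+1/n)\le4/3+2/\eta_j^2 .
\]
Apply Jensen's inequality to the logarithm, and then to the convex function
$y\mapsto\log(4/3+2/y)$ with the weights in \eqref{eq:eta}. This gives
\[
\Ex\log s_j^{-2}\le\Ex\log\Big(\frac43+\frac2{\phi^2nx_1^2}\Big).
\]
The density of $\sqrt n\,|x_1|$ is bounded by $\sqrt{2/\pi}<1$, so this variable
stochastically dominates a uniform variable on $[0,1]$. Therefore
\[
\Ex\log s_j^{-2}\le\int_0^1\log\frac{10}{3\min\{1,\phi\}^2y^2}\,dy
=\log\frac{10e^2}{3\min\{1,\phi\}^2}\le\log\frac{25}{\min\{1,\phi\}^2}.
\]
Summing over $j\le k$ proves (a).

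\subsubsection*{Part (b)}
Let $y_i$ be independent standard Gaussian variables, and let the weights satisfy
$0\le\pi_i\le1/\nu$ and $\sum\pi_i\le1$. The bound
$\log\Ex e^{\lambda(y_i^2-1)}\le2\lambda^2$ for $|\lambda|\le1/4$ gives
\[
\mathbb P\Big(\Big|\sum_i\pi_i(y_i^2-1)\Big|>t\Big)\le2e^{-\nu t^2/8},
\qquad0<t\le1 .
\]
We apply this to \eqref{eq:eta} with $x=y/\|y\|$, and also with weights $1/n$.
Since $\nu/\log n\to\infty$, a union bound yields
\begin{equation}\label{eq:conc}
\max_{j<n}|\eta_j-\phi|=o(1),\qquad\max_{j<n}|\chi_j^2-(1-j/n)|=o(1).
\end{equation}

We evaluate
\[
Q_k=\alpha_k^2+\sum_{j\le k}(d_k^Tv_j)^2/\eta_j^2
\]
in two ways. First, $\sum_{j\le k}(d_k^Tv_j)^2=s_k^2$, so \eqref{eq:conc} gives
\begin{equation}\label{eq:Q1}
Q_k=\alpha_k^2+s_k^2/\phi^2+o(1).
\end{equation}
Second, $d_k^Tv_j=\pm s_kd_{k-1}^Tv_j$ for $j\le k$. With \eqref{eq:cs}, this
gives
\[
Q_k=s_k^2\Big(Q_{k-1}+\frac{c_{k-1}^2}{\eta_k^2}\Big)
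=s_k^2\Big(Q_{k-1}-\xi_k^2-\frac{2c_{k-1}\xi_k}{\eta_k}\Big)+c_k^2\chi_k^2 .
\]
Define
\[
N_k=\sum_{j\le k}\Big(\frac1n-\xi_j^2-\frac{2c_{j-1}\xi_j}{\eta_j}\Big),\qquad
\Delta_k=Q_k-\Big(1-\frac kn\Big)-N_k .
\]
Then $\Delta_0=0$ and
$\Delta_k=s_k^2\Delta_{k-1}+c_k^2\big(\chi_k^2-(1-k/n)-N_k\big)$. This is a convex
combination, so
\begin{equation}\label{eq:Q2}
|Q_k-(1-k/n)|\le\max_{j\le k}|\chi_j^2-(1-j/n)|+2\max_{j\le k}|N_j| .
\end{equation}

Given $\mathcal F_{j-1}$, the $j$th summand of $N_k$ has mean zero and variance
$2/n^2+4c_{j-1}^2/(n\eta_j^2)$. Multiply it by the indicator of the event
$\{j\le k_\tau,\ \eta_j\ge\phi/2\}$, which belongs to $\mathcal F_{j-1}$. Since
$c_j^2\le-\log s_j^2$ and $\alpha_{k_\tau-1}>\tau$,
\[
\sum_{j\le k_\tau}c_{j-1}^2\le1+2\log(1/\tau).
\]
The resulting martingale therefore has variance at most
\[
\frac2n+\frac{16(1+2\log(1/\tau))}{n\phi^2}\to0 .
\]
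By Doob's inequality and \eqref{eq:conc}, the right-hand side of \eqref{eq:Q2} is
$o(1)$ uniformly in $k\le\min\{k_\tau,n-1\}$. Comparison with \eqref{eq:Q1}
proves \eqref{eq:law}.

Let $\phi<1$. Then \eqref{eq:law} gives $s_k\le\phi+o(1)$, so
$k_\tau\le(1+o(1))\log\tau/\log\phi=o(n)$. It then also gives
$s_k^2\ge\phi^2(1-\alpha_k^2)-o(1)$. Since $\alpha_k\le(\phi+o(1))^k$, it follows
that $\log\alpha_k\ge k(\log\phi-o(1))-O(1)$. As $\tau\to0$, this is the matching
lower bound on $k_\tau$.

Let $\phi>1$. Since $s_k\le1$, \eqref{eq:law} gives
$\alpha_k^2\ge1-\phi^{-2}-k/n-o(1)$, and hence $k_\tau/n\ge1-\phi^{-2}-o(1)$. For
fixed $0<\delta<\phi^{-2}$ and $k/n\ge1-\phi^{-2}+\delta$, it gives
$s_k^2\le1-\phi^2\delta+o(1)$. From that point on, $O(\log(1/\tau))=o(n)$ further
steps suffice. Letting $\delta\to0$ completes the proof of (b).

\subsubsection*{Part (c)}
Now $w_j=\Ahat(v_j+\eta_jg_j)$. Let $G=[g_1,\dots,g_k]$ and
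$B=V_k\diag(\eta_j^{-1})+G$. Let $y=\Ahat^{-1}v_1$, and let $\Pi$ be the
orthogonal projector onto $y^\perp$. Since $\alpha_k$ is the distance from
$\Ahat y$ to the range of $\Ahat B$, and $\|y\|\ge1/\|\Ahat\|$,
\[
\kappa(\Ahat)\,\alpha_k\ge\sin\angle(y,\operatorname{range}B)
\ge\frac{\sigma_{\min}(\Pi B)}{\|B\|}.
\]
For an $N\times k$ standard Gaussian matrix with $k\le N$, each of the events
$\sigma_{\max}\ge\sqrt N+\sqrt k+s$ and $\sigma_{\min}\le\sqrt N-\sqrt k-s$ has
probability at most $e^{-s^2/2}$ \cite[Theorem II.13]{DS}. Apply this with
$s=t\sqrt n$ to $\sqrt n\,G$ and, with $N=n-1$, to $\sqrt n\,\Pi G$. Put
$\zeta=\sqrt{k/n}+t+1/\min_j\eta_j$. With the stated probability,
$\|B\|\le1+\zeta$ and $\sigma_{\min}(\Pi B)\ge1-1/n-\zeta$. This proves (c) if
$\zeta<1$, and otherwise there is nothing to prove. \qed

\subsection{Left preconditioner}
We first show that if $a$ is $N(c,\sigma^2)$ with $c\ge0$, then
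\begin{equation}\label{eq:neg}
\Ex|a|^{-1/2}\le2\max\{c,\sigma\}^{-1/2}.
\end{equation}
For fixed $\sigma$, the expectation is largest at $c=0$, where it equals
$2^{-1/4}\pi^{-1/2}\Gamma(1/4)\sigma^{-1/2}<2\sigma^{-1/2}$. Moreover, the law of
$a$ is a mixture of uniform laws on intervals $[c-t,c+t]$. For $t\ge c$, the mean
of $|a|^{-1/2}$ on such an interval is at most $2t^{-1/2}\le2c^{-1/2}$. For
$t<c$, convexity bounds it by its value $(2/c)^{1/2}$ at $t=c$. This proves
\eqref{eq:neg}.

Let $S=\eps_LM_L^{-1}/\sqrt n$ and $i=2m+1$, and let $\Pi$ be the orthogonal
projector onto the complement of $\spn(f_1,\dots,f_i)$. These vectors are the
images under $S$ of $i$ independent standard Gaussian vectors. By
\cite[Theorem 10.5]{HMT}, for $m\ge2$ and $m+2\le i\le n$,
\begin{equation}\label{eq:HMT}
\Ex\|\Pi S\|_F\le\Big(1+\frac m{i-m-1}\Big)^{1/2}
\Big(\sum_{j>m}\sigma_j(S)^2\Big)^{1/2}\le\sqrt2\,\eps_L\ell_{m+1}.
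\end{equation}
By \eqref{eq:givens}, $s_j=h_jc_j/|a_j|$. Since $\alpha_i\le1$ and $c_k\le1$,
\begin{equation}\label{eq:tel}
\alpha_k\le\frac{h_{i+1}}{|a_{i+1}|}\prod_{j=i+2}^k\frac{h_jc_{j-1}}{|a_j|}.
\end{equation}
Let $j>i$ and condition on $\mathcal F_{j-1}$. We have $h_j\le\|\Pi f_j\|$, so
the conditional mean of $h_j^{1/2}$ is at most $\|\Pi S\|_F^{1/2}$. Also, $a_j$
is Gaussian with mean $c_{j-1}$ and standard deviation at least
$\sigma:=\eps_L\ell_n/\sqrt n$. The Cauchy--Schwarz inequality and
\eqref{eq:neg} give
\[
\Ex\big[(h_j/|a_j|)^{1/4}\mid\mathcal F_{j-1}\big]\le
\Big(\frac{4\|\Pi S\|_F}{\max\{c_{j-1},\sigma\}}\Big)^{1/4}.
\]
Applying this to \eqref{eq:tel} for $j=k,k-1,\dots,i+1$ yields
\[
\Ex\big[\alpha_k^{1/4}\mid\mathcal F_i\big]\le
\big(\sigma^{-1}(4\|\Pi S\|_F)^{k-i}\big)^{1/4}.
\]
By Markov's inequality and \eqref{eq:HMT}, each of the bounds
\[
\alpha_k\le\delta^{-4}\sigma^{-1}(4\|\Pi S\|_F)^{k-i},\qquad
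\|\Pi S\|_F\le\sqrt2\,\eps_L\ell_{m+1}/\delta
\]
fails with probability at most $\delta$. Since $4\sqrt2<6$,
Theorem~\ref{th:left} follows. \qed

\end{document}
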